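# Dual solutions and shadow prices in continuous-time illiquid markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study optimal investment in continuous time with costs that are convex in the trading rate, convex portfolio constraints and no numeraire. We assume that some feasible strategy stays almost everywhere in the interior of the domains of the cost and the disutility. We show that there is then a countably additive dual solution, with no duality gap, whenever the optimum value is finite and the initial portfolio lies in the relative interior of the feasible ones. No-arbitrage, semimartingale and asymptotic elasticity conditions are not needed. If the portfolios from which the agent can continue form sets with nonempty interior, the dual solution can be taken to be a semimartingale whose drift is normal to these sets along optimal strategies. For utilities on the half-line satisfying a mild scaling condition, this yields a dual problem with pointwise constraints and a superhedging theorem. For finite costs it also yields a shadow price, provided the frictionless market inherits the solvency limits of the original one. Without such limits, shadow prices can fail to exist even for exponential utility. This disproves a conjecture of Benedetti, Campi, Kallsen and Muhle-Karbe.

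**Key words:** Optimal investment, illiquidity, dual attainment, shadow price

## 1 Introduction

Much of the value of convex duality in optimal investment comes from solutions of the dual problem, which give marginal prices and optimality conditions. In liquid markets, Kramkov and Schachermayer [15] obtained dual solutions by passing from martingale measures to supermartingales. With random endowments, Cvitanić, Schachermayer and Wang [6] and Karatzas and Žitković [14] used finitely additive measures. Hugonnier and Kramkov [13] and Mostovyi and Sîrbu [19] avoided these by treating the size of the endowment as a parameter. All of these arguments start from a no-arbitrage condition and a superhedging theorem.

Pennanen [20] extended the duality to discrete-time markets with general convex trading costs and constraints and without a numeraire. His dual optimum need not be attained. He notes that attainment would produce a shadow price, and that it can sometimes be restored by enlarging the dual domain [20, Example 5 and Remark 7]. Sufficient conditions for attainment in discrete time were later given by Pennanen and Perkkiö [21, 22]. In continuous time, the results known to us concern particular frictions. For proportional costs, Czichowsky and Schachermayer [8] construct dual solutions under no-arbitrage and asymptotic elasticity conditions, and shadow prices are known to exist when short sales are prohibited [18, 2, 11]. For superlinear costs, Guasoni and Rásonyi [12] prove the existence of optimal strategies and give a sufficient first-order condition. Dolinsky [10] treats exponential utility with quadratic costs.

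This paper proves dual attainment for the continuous-time version of the general model of [20], over a finite or infinite horizon. Costs, liabilities and preferences are only required to be progressively measurable. Section 3 shows that, under a pointwise strict feasibility condition, every affine minorant of the value function is the initial value of a supermartingale price system. The proof uses neither a superhedging theorem nor a primal solution. It perturbs the payments at all dates, as in [20], together with the scale of the whole problem. The latter perturbation is related to the parameterizations in [13, 19].

Section 4 describes the dual solutions locally in terms of the *natural constraints*, the portfolios from which the agent can continue, assuming that these sets have nonempty interior. They correspond to the induced constraints of Rockafellar and Wets [25] and to the natural borrowing limit of Aiyagari [1]. Czichowsky, Muhle-Karbe and Schachermayer [7] traced the known examples without shadow prices to solvency constraints. We show that, under the assumptions of Corollary 12, there is no other obstruction, whatever the convex friction. We also show that the obstruction occurs for utilities that are finite on the whole line, contrary to a conjecture in [2, Section 5].

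## 2 Optimal investment

Let $(\Omega,\mathcal F,(\mathcal F_t),P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial. Time runs over $[0,T]$, read as $[0,\infty)$ if $T=\infty$. All processes are progressively measurable. Both "a.e." and $L^1$ refer to $P\otimes dt$, and a *version* of a process is one that agrees with it a.e. We write $E\int f$ for $E\int_0^Tf_t\,dt$ and set it equal to $+\infty$ unless $f^+\in L^1$. Conditional expectation given $\mathcal F_t$ is denoted by $E_t$, and $|\cdot|$ is the maximum norm. The indicator function, support function and normal cone of a convex set $C$ are $\delta_C$, $\sigma_C$ and $N_C$.

There is a finite set $J$ of assets. The space $\mathcal N$ of trading strategies consists of the adapted $\mathbb R^J$-valued processes $x_t=x_0+\int_0^t\dot x_s\,ds$. Buying at rate $\xi$ costs $S_t(\xi)$ units of cash per unit of time. Here $S$ is a proper convex normal integrand with respect to the progressive $\sigma$-algebra, and $S_t(0)=0$. Portfolio constraints are given by arbitrary closed convex sets $D_t(\omega)$, and
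$$\mathcal N_D=\{x\in\mathcal N\mid\text{almost surely, }x_t\in D_t\text{ for all }t\}.$$
Credit limits and terminal conditions are part of $D$.

The agent pays out liabilities at a real-valued rate $c_t$, negative values being income. Expenditure at rate $d$ causes disutility $v_t(d)$, where $v$ is a proper, convex and nondecreasing normal integrand and $v_t(+\infty)=+\infty$. Put
$$\ell_t(\xi,e)=v_t(S_t(\xi)+c_t-e),\qquad \ell_t(\xi)=\ell_t(\xi,0).$$
Given an initial portfolio $a\in\mathbb R^J$, the problem is
$$\text{minimize}\quad E\int_0^Tv_t(S_t(\dot x_t)+c_t)\,dt\quad\text{over}\quad x\in\mathcal N_D,\ x_0=a.\tag{ALM}$$
Its optimum value $V(a)$ is convex in $a$. A strategy $x\in\mathcal N_D$, with any initial portfolio, is *feasible* if $\ell(\dot x)^+\in L^1$.

**Example 1 (Discrete time)** *Take a model of [20] with dates $0,\dots,T-1$. Keep the filtration and the data constant on each interval $[t,t+1)$, and impose the constraint of date $t$ on $x_{t+1}$ only. By Jensen's inequality, averaging $\dot x$ over each interval does not increase the objective. Thus $V(0)$ is the optimum value $\varphi(c)$ of [20].*

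**Example 2 (Numeraire)** *A cash account corresponds to $S_t(\xi)=\xi^0+\tilde S_t(\tilde\xi)$. Linear $\tilde S$ gives a liquid market, sublinear $\tilde S$ gives bid-ask spreads, and superlinear $\tilde S$ gives the model of [12]. For utility of terminal wealth, take $v_t=\delta_{\mathbb R_-}$ except on a last unit interval during which no information arrives.*

Our basic assumption is the following.

**(A)** *There is a feasible $\bar x$ with $\dot{\bar x}\in\operatorname{int}\operatorname{dom}S$ and $\bar d:=S(\dot{\bar x})+c\in\operatorname{int}\operatorname{dom}v$ a.e.*

The distances to the boundaries need not be bounded away from zero. If $S$ is finite and $v$ has an open domain, as for logarithmic and exponential utilities, then (A) only says that a feasible strategy exists.

## 3 Duality

For $y\ge0$, let $yS_t$ be $+\infty$ outside $\operatorname{dom}S_t$, so that
$$(yS_t)^*(z)=\sup\{z\cdot\xi-yS_t(\xi)\mid\xi\in\operatorname{dom}S_t\}.$$
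Given a real process $y$ and an $\mathbb R^J$-valued process $z$, put
$$h=cy-v^*(y)-(yS)^*(z),\qquad k(x)=z\cdot\dot x+h,$$
with $h=-\infty$ where $y<0$. Substituting $d=S(\eta)+c-e$ shows that
$$k(x)=\inf_{\eta\in\mathbb R^J,\,e\in\mathbb R}\{\ell(\eta,e)+z\cdot(\dot x-\eta)+ye\}.\tag{1}$$
In particular $k(x)\le\ell(\dot x)$, with equality if and only if
$$y\in\partial v(S(\dot x)+c)\quad\text{and}\quad z\in\partial(yS)(\dot x).\tag{2}$$

A triple of processes $(y,z,w)$, with $y\ge0$ and $w$ real, is a *price system with initial value* $(\alpha,\zeta)\in\mathbb R\times\mathbb R^J$ if the following holds for every feasible $x$.

**(P)** *The process $k(x)$ is in $L^1$, and*
$$Y_t(x)=w_t+z_t\cdot x_t+E_t\int_t^Tk_s(x)\,ds$$
*has a version that is a nonnegative càdlàg supermartingale on $[0,T)$ with $Y_0(x)\le\alpha+\zeta\cdot x_0+E\int k(x)$.*

Here $y$ is the price of cash, $z$ gives the prices of the assets, and $w$ values the rest of the agent's position. As in [15], the dual domain is specified by a supermartingale property. Section 4 replaces this by pointwise conditions. For a price system and a feasible $x$,
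$$E\int\ell(\dot x)+\alpha+\zeta\cdot x_0=E\int[\ell(\dot x)-k(x)]+\Big[\alpha+\zeta\cdot x_0+E\int k(x)\Big],\tag{3}$$
and both terms on the right are nonnegative. Hence $V(a)\ge-\alpha-\zeta\cdot a$ for all $a$. We will prove the converse.

For a strictly positive process $\rho$, let $L_\rho$ be the Banach space of processes $u$, of a dimension clear from the context, with norm $\|u/\rho\|_\infty<\infty$. The Yosida–Hewitt decomposition [28] is the usual tool for finding multipliers in such spaces; see [25, 22]. Since we are free to decrease $\rho$, we can discard the singular part.

**Lemma 3** *Let $\psi$ be a convex function on $L_{\rho_0}$ that is finite at $0$ and bounded above on the unit ball. There are processes $0<\rho\le\rho_0$ and $p$ with $\rho_0|p|\in L^1$ such that*
$$\psi(u)+E\int p\cdot u\ge\psi(0)\qquad\forall u\in L_\rho.$$

**Proof.** The function $\psi$ is continuous at $0$, so it has a subgradient there [24, Theorem 11]. By [28], the subgradient has the form $u\mapsto-E\int p\cdot u+\nu(u)$, where $\rho_0|p|\in L^1$ and $\nu$ is singular. Thus there are progressive sets $B_n$ increasing to the whole space with $\nu(1_{B_n}u)=0$ for all $u$. Let $B_0=\emptyset$, and put $\rho=\rho_0/n$ on $B_n\setminus B_{n-1}$. If $u\in L_\rho$, then $1_{B_n}u\to u$ in the norm of $L_{\rho_0}$, so $\nu(u)=0$. □

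A *scaling* is a process $\theta_t=1+\int_0^t\dot\theta_s\,ds$ such that $|\dot\theta_t|\le Ce^{-t}$ and $\theta\ge1/C$ for some constant $C$. Scalings suffice to detect supermartingales, however small their derivatives are required to be.

**Lemma 4** *Let $0<\rho_t\le e^{-t}$, $\rho Y\in L^1$ and $\beta\in\mathbb R$. Assume that*
$$\beta+E\int\dot\theta Y\ge0\tag{4}$$
*for every scaling with $\dot\theta\in L_\rho$. Then $Y$ has a version that is a nonnegative càdlàg supermartingale on $[0,T)$ with $Y_0\le\beta$.*

**Proof.** Taking $\dot\theta=n\rho1_{\{Y<0\}}$ and letting $n\to\infty$ gives $Y\ge0$ a.e. Next, let $B$ be a set of times of Lebesgue measure $b\in(0,\infty)$, and take
$$\dot\theta=-1_B\min\{n\rho,(1-1/n)/b\}.$$
Monotone convergence gives $\int_BEY_t\,dt\le\beta b$. Thus $EY_t\le\beta$ for almost every $t$.

Fix $t<T$, $A\in\mathcal F_t$, $\lambda>0$ and a nonnegative $\chi\in C_c^\infty(t,T)$. Let $\theta=1+\lambda1_A\chi$ and
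$$\theta^n=\exp\int_0^\cdot\frac{\dot\theta_s}{\theta_s}1_{\{n\rho_s\ge1\}}\,ds.$$
Each $\theta^n$ is a scaling with $\dot\theta^n\in L_\rho$. The derivatives vanish outside the support of $\chi$ and converge boundedly to $\dot\theta$. Hence (4) holds for $\theta$. Letting $\lambda\to\infty$ gives $\int\dot\chi_sE[1_AY_s]\,ds\ge0$. It follows that $s\mapsto E[1_AY_s]$ agrees almost everywhere on $(t,T)$ with a nonincreasing function. This remains true on $(t,\infty)$ if we set $Y=0$ after $T$.

Consequently $Y^n_t=nE_t\int_t^{t+1/n}Y_s\,ds$ is a supermartingale in $t$ and is nondecreasing in $n$. Its limit $\tilde Y$ is a nonnegative supermartingale whose mean is the right-continuous nonincreasing version of $t\mapsto EY_t$. So $\tilde Y$ has a càdlàg modification, and $\tilde Y_0\le\beta$. Finally, $\tilde Y_t=Y_t$ almost surely at every Lebesgue point of the $L^1(P)$-valued map $t\mapsto Y_t$, hence for almost every $t$. □

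Call $x\in\mathcal N_D$ *$\rho$-feasible* if $\ell(\dot x-u)^+\in L^1$ for some $u\in L_\rho$. Such a strategy becomes feasible when the agent receives assets for free at rate $u$.

**Theorem 5** *Assume (A). A pair $(\alpha,\zeta)$ is the initial value of a price system if and only if $V(a)\ge-\alpha-\zeta\cdot a$ for all $a$. In that case, one can choose the price system and a process $\rho>0$ so that (P) holds for every $\rho$-feasible $x$.*

**Proof.** Necessity follows from (3). Assume that $V(a)\ge-\alpha-\zeta\cdot a$ for all $a$. For a process $(\dot\theta,u,e)$ with values in $\mathbb R\times\mathbb R^J\times\mathbb R$, define
$$\psi(\dot\theta,u,e)=\inf\Big\{\zeta\cdot X_0+E\int\theta\,\ell\Big(\frac{\dot X-u}{\theta},\frac e\theta\Big)\ \Big|\ X\in\mathcal N,\ X/\theta\in\mathcal N_D\Big\}$$
if $\theta=1+\int_0^\cdot\dot\theta$ is a scaling, and $\psi=+\infty$ otherwise. The integrand is the perspective of a convex function, and the constraint $X_t\in\theta_tD_t$ is jointly convex. Hence $\psi$ is convex. Moreover,
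$$\psi(0)=\inf_a\{V(a)+\zeta\cdot a\}\in[-\alpha,\infty).$$

We first bound $\psi$ near the origin. By (A), $\ell$ is continuous at $(\dot{\bar x},0)$ a.e. Let $r=1/n$, where $n$ is the least positive integer such that $\ell_t\le\ell_t(\dot{\bar x}_t)+e^{-t}$ at all vertices of the cube with center $(\dot{\bar x}_t,0)$ and radius $1/n$. Then $r$ is a strictly positive process, and by convexity the bound holds on the whole cube. Put
$$\rho_0=\tfrac12\min\{e^{-t},\,r/(1+|\bar x|)\}.$$
If $|(\dot\theta,u,e)|\le\rho_0$, then $1/2\le\theta\le3/2$. For $X=\theta\bar x$, the argument of $\ell$ is
$$(\dot{\bar x},0)+(\dot\theta\bar x-u,\,e)/\theta,$$
which lies in the cube. Therefore
$$\psi(\dot\theta,u,e)\le\zeta\cdot\bar x_0+\tfrac32\Big(E\int\ell(\dot{\bar x})^++1\Big).$$
Lemma 3 now gives $0<\rho\le\rho_0$ and processes $w,z,y$ with $\rho|(w,z,y)|\in L^1$ such that
$$\alpha+\psi(\dot\theta,u,e)+E\int(w\dot\theta+z\cdot u+ye)\ge0\qquad\forall(\dot\theta,u,e)\in L_\rho.\tag{5}$$

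Fix a $\rho$-feasible $x$, and let $\rho_x=\rho/(1+|x|)$. Let $\theta$ be a scaling with $\dot\theta\in L_{\rho_x}$, and let $(\eta,e)$ be a process with $(\eta-\dot x,e)\in L_\rho$. The perturbation
$$\big(\dot\theta,\ \dot\theta x+\theta(\dot x-\eta),\ \theta e\big)$$
belongs to $L_\rho$. Taking $X=\theta x$ shows that the value of $\psi$ there is at most $\zeta\cdot x_0+E\int\theta\ell(\eta,e)$. Writing $f(\eta,e)$ for the expression in braces in (1), we get from (5)
$$\alpha+\zeta\cdot x_0+E\int\big[\theta f(\eta,e)+\dot\theta(w+z\cdot x)\big]\ge0.\tag{6}$$

We now minimize over $(\eta,e)$. Take Castaing representations $(\eta^i,\gamma^i)$ of $\operatorname{epi}S$ and $(d^j,\beta^j)$ of $\operatorname{epi}v$; see [26, Theorem 14.5]. Since $v$ is nondecreasing,
$$f(\eta^i,\gamma^i+c-d^j)\le(\beta^j-yd^j)+(y\gamma^i-z\cdot\eta^i)+cy+z\cdot\dot x,$$
and the infimum of the right side over $i,j$ is $k(x)$. Enumerate the pairs $(\eta^i,\gamma^i+c-d^j)$. Let $u\in L_\rho$ satisfy $\ell(\dot x-u)^+\in L^1$. At each $(\omega,t)$, choose the pair with the least value of $f$ among $(\dot x-u,0)$ and those of the first $n$ pairs that lie within distance $n\rho$ of $(\dot x,0)$. The resulting process may be used in (6). Its values of $f$ decrease to $k(x)$ as $n\to\infty$, and they are dominated by $f(\dot x-u,0)^+\in L^1$. By monotone convergence,
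$$\alpha+\zeta\cdot x_0+E\int\big[\theta k(x)+\dot\theta(w+z\cdot x)\big]\ge0.\tag{7}$$

The choice $\theta=1$ shows that $k(x)\in L^1$, and in particular that $y\ge0$ a.e. By Fubini's theorem,
$$E\int\theta k(x)=E\int k(x)+E\int_0^T\dot\theta_t\,E_t\Big[\int_t^Tk_s(x)\,ds\Big]dt.$$
Thus (7) is (4) with $Y=Y(x)$ and $\beta=\alpha+\zeta\cdot x_0+E\int k(x)$. Since $\rho_xY(x)\in L^1$, Lemma 4 gives (P). □

In particular, whenever $V^*(-\zeta)$ is finite, it is the least $\alpha$ for which $(\alpha,\zeta)$ is an initial value. The dual value function is therefore lower semicontinuous, and its defining infimum is attained when finite. These are the two properties discussed in [20, Example 5]. We also obtain strong duality.

**Theorem 6** *Assume (A), and let $a\in\operatorname{ri}\operatorname{dom}V$ with $V(a)>-\infty$. Then*
$$V(a)=\max\{-\alpha-\zeta\cdot a\mid(\alpha,\zeta)\text{ is the initial value of a price system}\}.$$
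*Given a maximizing price system, a feasible $x$ with $x_0=a$ is optimal if and only if (2) holds a.e. and $E\int k(x)=-\alpha-\zeta\cdot a$. In that case $Y(x)=0$.*

**Proof.** A convex function on $\mathbb R^J$ that is finite at a relative interior point of its domain has an affine minorant that is exact there. Apply Theorem 5 to this minorant. The remaining claims follow from (3) and (P). □

If $\bar x_0=a$, the relative interior condition can always be met by replacing $D_0$ with $\{a\}$.

**Remark 7 (Block trades and stochastic integration)** *The proofs use only that the set of pairs $(x,\xi)=(x,\dot x)$ is convex and stable under the maps $(x,\xi)\mapsto(\theta x,\theta\xi+\dot\theta x)$ for scalings $\theta$. Theorems 5 and 6 therefore hold for any such set of pairs, with the order flow $\xi$ in place of $\dot x$. One example is given by càdlàg $x$ of finite variation such that $dx-\xi\,dt$ takes values in given convex cones of self-financing exchanges. Another is given by predictable $x$ that are integrable with respect to a semimartingale $s$, satisfy*
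$$d(x\cdot s)=x\cdot ds+\xi\cdot s\,dt,$$
*and have $x\cdot s$ bounded below. In both cases stability follows from the product rule. With $S_t(\xi)=s_t\cdot\xi$, the second example is a liquid market with random endowment as in [6, 14], but with no bound on the endowment.*

## 4 Natural constraints and shadow prices

We return to strategies in $\mathcal N$ and assume (A). A *continuation from time* $s<T$ is an adapted, locally absolutely continuous process $x$ on $[s,T]$ that satisfies the constraints $D$ there and has $E_s\int_s^T\ell(\dot x)^+dt<\infty$ almost surely. The continuations from $0$ are the feasible strategies.

For each $s$ there is a countable family $\mathcal K_s$ of continuations such that every continuation from $s$ lies almost surely in the closure of $\{x(\omega)\mid x\in\mathcal K_s\}$, for locally uniform convergence. To see this, fix a countable base of the path space. For each set $U$ in the base, choose countably many continuations whose events $\{x\in U\}$ exhaust the essential union of all such events.

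The *natural constraints* are
$$\hat D_t=\overline{\operatorname{co}}\{x_t\mid x\in\mathcal K_s,\text{ where }s=0\text{ or }s<t\text{ is rational}\}.$$
Up to a null set, they do not depend on the choice of the families. We have $\hat D\subseteq D$ and $\hat D_0=\operatorname{cl}\operatorname{dom}V$. Every feasible strategy belongs to $\mathcal N_{\hat D}$, so imposing $\hat D$ does not change (ALM). We will assume the following.

**(B)** *Almost surely, $\hat D_t$ has nonempty interior for every $t<T$.*

This holds if $D_t+\mathbb R^J_+\subseteq D_t$ for all $t$, since then $\bar x+b$ is feasible for every $b\ge0$. Some condition of this kind is needed for $z$ to be a semimartingale. Indeed, if $D=\{0\}$, then (2) ties $z$ to marginal prices that may be arbitrarily irregular.

We write $A^z$ for the predictable finite variation part of a special semimartingale $z$. Expressions such as $\sigma_{\hat D}(dA^z)$ are understood pathwise, through densities with respect to a dominating measure.

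**Lemma 8** *Assume (A) and (B), and let $(y,z,w)$ and $\rho$ be as in the last part of Theorem 5. Then $w$ and $z$ have versions that are special semimartingales on $[0,T)$, the paths of $h$ are locally integrable there, and*
$$dA^w+\sigma_{\hat D}(dA^z)\le h\,dt.\tag{8}$$
*Moreover, $w_0+z_0\cdot a\le\alpha+\zeta\cdot a$ for all $a\in\operatorname{dom}V$.*

**Proof.** We first join $\bar x$ to each continuation. We may assume $\rho\le1$. For rational $s>0$, $x\in\mathcal K_s$ and $j\in\mathbb N$, let $B=\{E_s\int_s^T\ell(\dot x)^+dt\le j\}$ and
$$\lambda_t=1_B\min\Big\{1,\ j\int_s^{s\vee t}\frac{\rho_r}{1+|x_r-\bar x_r|}\,dr\Big\},\qquad x'=\bar x+\lambda(x-\bar x).$$
Then $x'\in\mathcal N_D$, the process $u=\dot\lambda(x-\bar x)$ is in $L_\rho$, and $\dot x'-u=(1-\lambda)\dot{\bar x}+\lambda\dot x$. By convexity of $\ell$, $x'$ is $\rho$-feasible. Almost surely, each $t>s$ has $\lambda_t=1$ for large $j$.

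Enumerate these pairs as $(x^n,\lambda^n)$, including the elements of $\mathcal K_0$ with $\lambda\equiv1$. Then
$$\hat D_t=\overline{\operatorname{co}}\{x^n_t\mid\lambda^n_t=1\}.\tag{9}$$
On $\{\lambda^n_t=1\}$, the strategy $x^n$ agrees with a continuation from time $t$ onwards.

By (P), each $w+z\cdot x^n$ has a version $R^n$ that is a special semimartingale. Let $\hat x^n=(1,x^n)$ and $\Gamma^N=\sum_{n\le N}\hat x^n(\hat x^n)^\top$. Then
$$(w,z)=(\Gamma^N)^{-1}\sum_{n\le N}\hat x^nR^n\qquad\text{a.e. on }O_N=\{\det\Gamma^N>1/N\}.\tag{10}$$
The sections of $O_N$ are relatively open in $[0,T)$ and increase with $N$. By (B) and (9), they cover $[0,T)$. The right sides of (10) are càdlàg on $O_N$, so they are consistent and define a càdlàg version of $(w,z)$.

By compactness, the exit times from $O_N$ increase to $T$. For large $N$ they are positive, as $\Gamma^N_0$ is deterministic. Up to and including such a time, $(\Gamma^N)^{-1}\hat x^n$ is continuous and locally of finite variation. Hence $(w,z)$ is a special semimartingale on $[0,T)$.

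It follows that $h=k(\bar x)-z\cdot\dot{\bar x}$ is locally integrable. For a $\rho$-feasible $x$, integration by parts shows that the predictable finite variation part of $Y(x)$ is
$$A^w+\int_0^\cdot x\cdot dA^z-\int_0^\cdot h\,dt.\tag{11}$$
This process is nonincreasing by (P). Applying this to all $x^n$ and using (9) gives (8). The last claim is the bound on $Y_0(x)$ in (P). □

The next result is a stochastic maximum principle with pathwise state constraints; compare Rockafellar [23] for deterministic state constraints and Bismut [3] for stochastic control. It is a necessary counterpart of the first-order condition in [12].

**Theorem 9** *Assume (A) and (B). Let $a\in\operatorname{int}\operatorname{dom}V$ with $V(a)>-\infty$. There are a process $y\ge0$ and a special semimartingale $z$ on $[0,T)$ such that every solution $x$ of (ALM) satisfies (2) a.e. and*
$$dA^z\in N_{\hat D}(x).$$
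*In particular, $z$ has no drift while $x$ is in the interior of $\hat D$.*

**Proof.** Apply Lemma 8 to an affine minorant of $V$ that is exact at $a$. By Theorem 6, (2) holds and $Y(x)=0$, so (11) vanishes. Subtracting this from (8) gives $\sigma_{\hat D}(dA^z)\le x\cdot dA^z$. □

We now turn to utilities defined on the positive half-line.

**(C)** *$\operatorname{dom}v\subseteq\mathbb R_-$, and $v(\varepsilon\bar d)^+\in L^1$ for all $\varepsilon\in(0,1]$.*

The second requirement is automatic if $v(0)=0$. It also holds for logarithmic and power utilities with integrable time weights. Under (C), the sets $\hat D$ do not depend on $v$. Indeed, if $x$ satisfies the constraints and $S(\dot x)+c\le0$ on $[s,T]$, then $(1-\varepsilon)x+\varepsilon\bar x$ is a continuation. Thus $\hat D$ is generated by the portfolios from which the remaining liabilities can be superhedged.

Let $\mathcal Z$ be the set of triples $(y,z,m)$ such that $y\ge0$, the processes $z$ and $m$ are special semimartingales on $[0,T)$, the paths of
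$$q:=(yS)^*(z)-cy$$
are locally integrable on $[0,T)$, and
$$m_t\ge\sigma_{\hat D_t}(-z_t)\quad\forall t<T,\qquad dA^m+\sigma_{\hat D}(dA^z)+q\,dt\le0.\tag{12}$$
The process $m$ values future income together with the gains from trading at the prices $z/y$. The support function enters the drift as it does in Cvitanić and Karatzas [5].

**Lemma 10** *Let $(y,z,m)\in\mathcal Z$ and $x\in\mathcal N_{\hat D}$. Let $d\le0$ be a process with $yd\ge z\cdot\dot x-q$, which is the case if $d\ge S(\dot x)+c$. Then*
$$E\int y|d|\le m_0+z_0\cdot x_0.$$

**Proof.** By (12), the process $Z=m+z\cdot x+\int_0^\cdot(q-z\cdot\dot x)\,dt$ satisfies $Z\ge\int_0^\cdot y|d|\,dt\ge0$. Its drift is $dA^m+x\cdot dA^z+q\,dt\le0$. So $Z$ is a nonnegative local supermartingale, and $EZ_t\le Z_0$ for all $t<T$. □

**Theorem 11** *Assume (A), (B) and (C). For every $a\in\operatorname{int}\operatorname{dom}V$,*
$$V(a)=\max_{(y,z,m)\in\mathcal Z}\Big\{-E\int v^*(y)-m_0-z_0\cdot a\Big\}.$$

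**Proof.** Lemma 10 and the inequality $v(d)\ge yd-v^*(y)$ show that $V(a)$ dominates every dual value. Since $0\in\mathcal Z$, this settles the case $V(a)=-\infty$. Otherwise, take $(y,z,w)$ as in Lemma 8 with $V(a)=-\alpha-\zeta\cdot a$.

We first show that $v^*(y)\in L^1$. The process $v(\bar d)\ge k(\bar x)$ is integrable, and
$$v(\bar d)-k(\bar x)=[v(\bar d)+v^*(y)-y\bar d]+[y\bar d-z\cdot\dot{\bar x}+q].$$
Both brackets are nonnegative, so $g:=v^*(y)+y|\bar d|$ is in $L^1$. Fenchel's inequality at $\bar d/2$ gives $y|\bar d|/2\le g+v(\bar d/2)$. By (C), $y\bar d\in L^1$, and hence $v^*(y)\in L^1$.

Put $m_t=w_t-E_t\int_t^Tv^*(y)\,ds$. Since $h=-q-v^*(y)$, the paths of $q$ are locally integrable and (8) becomes the second condition in (12). For the strategies in (9), we have
$$0\le Y_t(x^n)=m_t+z_t\cdot x^n_t+E_t\int_t^T(z\cdot\dot x^n-q)\,ds.$$
On the $\mathcal F_t$-measurable set $\{\lambda^n_t=1\}$, the integrand is at most $y(S(\dot x^n)+c)\le0$. So $m_t+z_t\cdot x^n_t\ge0$ almost surely on this set. By right-continuity and the monotonicity of $\lambda^n$, this holds for all $t$ simultaneously. Now (9) gives the first condition in (12).

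Finally, by Lemma 8,
$$E\int v^*(y)+m_0+z_0\cdot a=w_0+z_0\cdot a\le\alpha+\zeta\cdot a=-V(a),$$
so $(y,z,m)$ attains the maximum. □

**Corollary 12 (Shadow prices)** *In the setting of Theorem 11, assume that $S$ is finite-valued and $V(a)>-\infty$. There is a process $s$ with values in $\operatorname{dom}S^*$ such that the optimum value remains $V(a)$ when $D$ is replaced by $\hat D$ and $S$ by its affine minorant*
$$S^s_t(\xi)=s_t\cdot\xi-S^*_t(s_t).$$
*If $S$ is sublinear, then $S^s$ is linear and $s$ evolves within the bid-ask spread.*

**Proof.** Let $(y,z,m)$ be a dual solution. Since $q$ is finite a.e. and $\operatorname{dom}S=\mathbb R^J$, we have $z=0$ a.e. on $\{y=0\}$. Let $s=z/y$ where $y>0$ and $q$ is finite. Elsewhere let $s$ be a measurable selection of $\partial S(0)$. Then
$$y(S^s(\dot x)+c)=z\cdot\dot x-q\quad\text{a.e.}$$
Lemma 10 therefore applies to the feasible strategies of the new problem, whose value is thus at least the dual value $V(a)$. The reverse inequality holds because $S^s\le S$ and all feasible strategies of (ALM) are in $\mathcal N_{\hat D}$. □

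A superhedging theorem now follows from the duality. Let
$$\mathcal C(a)=\{\gamma\ge0\mid\exists x\in\mathcal N_D:\ x_0=a,\ S(\dot x)+c+\gamma\le0\text{ a.e.}\}$$
be the set of consumption streams that can be financed from $a$. Convergence and boundedness in measure refer to a probability equivalent to $P\otimes dt$. The following is a continuous-time counterpart of [20, Lemma 6].

**Corollary 13 (Superhedging)** *Assume (A) and (B) for $v=\delta_{\mathbb R_-}$, and let $a\in\operatorname{int}\hat D_0$. For every process $\bar y\ge0$,*
$$\sup_{\gamma\in\mathcal C(a)}E\int\bar y\gamma=\inf\{m_0+z_0\cdot a\mid(y,z,m)\in\mathcal Z,\ y\ge\bar y\},\tag{13}$$
*and the infimum is attained when finite. A process $\gamma\ge0$ is in the closure of $\mathcal C(a)$ in measure if and only if*
$$E\int y\gamma\le m_0+z_0\cdot a\qquad\forall(y,z,m)\in\mathcal Z.$$
*The set $\mathcal C(a)$ is bounded in measure if and only if some element of $\mathcal Z$ has $y>0$ a.e.*

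**Proof.** The disutility $v(d)=\bar yd+\delta_{\mathbb R_-}(d)$ has the same continuations as $\delta_{\mathbb R_-}$. It satisfies (C), and $v^*=\delta_{[\bar y,\infty)}$. Theorem 11 gives (13).

The inequalities for $\gamma$ are necessary by Lemma 10 and Fatou's lemma. Conversely, by (13) they imply $E\int\bar y\gamma\le1$ whenever the left side of (13) is at most $1$. Thus $\gamma$ is in the bipolar of the convex solid set $\mathcal C(a)$, which is its closure [4].

The last claim follows from (13) and Yan's theorem [27], by which a convex set of nonnegative random variables is bounded in probability if and only if it is bounded in mean under some equivalent probability. □

**Example 14 (Fixed constraints)** *Assume (A), (C) and $c\le0$, and let $D$ be a fixed set with nonempty interior. Constant strategies superhedge $c$, so $\hat D=D$ and (B) holds. The results above then involve only the original constraints.*

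*Let $D=\mathbb R^J_+$. Since $q\ge0$, condition (12) says that $m\ge0$ and that $z$ and $m+\int_0^\cdot q\,dt$ are nonnegative supermartingales. The best choice of $m$ is $m_t=E_t\int_t^Tq\,ds$. Hence, for $a$ with strictly positive components,*
$$V(a)=\max_{y,z}\Big\{E\int[cy-(yS)^*(z)]-E\int v^*(y)-z_0\cdot a\Big\},$$
*where $y\ge0$, $z$ is a nonnegative càdlàg supermartingale, and the first integrand is in $L^1$. If $S$ and $V(a)$ are finite, a shadow price exists under the original constraints. For absolutely continuous strategies, this carries the existence results of [18, 2, 11] over to arbitrary convex costs. The last claim of Corollary 13 is related to the semimartingale price systems of Kühn and Molitor [16] for one risky asset with a bid-ask spread.*

The examples of [2, 7] show that the natural constraints cannot be dropped from the shadow market for logarithmic utility. It was conjectured in [2, Section 5] that shadow prices always exist for utilities defined on the whole real line. Positive results under additional assumptions are given in [9, 17]. However, finiteness of the expected disutility can itself be a binding natural constraint. The following example, which adapts the market of [2, Section 2], shows that the conjecture is false.

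**Example 15 (No shadow price for exponential utility)** *Consider a cash account and one risky asset traded at dates $0,1,2$. Let $\Omega=\{(n,\pm)\mid n\ge1\}$, where $n$ is revealed at date $1$ and the sign at date $2$. At date $0$ the price is $2$. At date $1$ the bid is $1$ and the ask is $1+n$. At date $2$ the price is $1+R$, where $R(n,+)=n$ and $R(n,-)=-1/2$.*

*Let $Q(n)$ be proportional to $e^{-\sqrt n}$ and let $Q(+\mid n)=1/(2n+1)$, so that $E^Q[R\mid n]=0$. Define $P$ by*
$$\frac{dP}{dQ}=\frac{e^{-b_nR}}{C},\qquad b_n=1+\frac1n,$$
*where $C$ is a normalizing constant. All prices are positive and have finite moments of every order. The market has a strictly consistent price system: the process $(2,\,1+n/2,\,1+R)$ is a martingale under the weights $2^{-n}$ and the conditional up-probabilities $(n+1)/(2n+1)$.*

*Short positions $\kappa_0$ and $\kappa_1(n)$ in the two periods lead to the terminal loss*
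$$L=-\kappa_0+n(\kappa_0-\kappa_1)^++\kappa_1R.$$
*An agent with exponential utility minimizes*
$$Ee^L=C^{-1}e^{-\kappa_0}E^Q\exp\{n(\kappa_0-\kappa_1)^++(\kappa_1-b_n)R\}.$$
*On $(n,+)$ the expression in braces is at least $n(\kappa_0-1)-1$. Hence $Ee^L=\infty$ when $\kappa_0>1$. When $\kappa_0\le1$, Jensen's inequality conditionally on $n$ shows that the $Q$-expectation is at least $1$, with equality for $\kappa_1=b_n$. So $(\kappa_0,\kappa_1)=(1,b_n)$ is optimal, with value $1/(eC)$.*

*A frictionless price within the spread is determined by its value $s_1\in[1,1+n]$. The optimal strategy sells $1/n$ units at date $1$. If $s_1>1$ for some $n$, this strategy does strictly better in the frictionless market. If $s_1\equiv1$, the first period offers a sure profit and the frictionless value is $0$. Thus there is no shadow price.*

*The conclusion is the same if only strategies with $L$ bounded above are admitted. Then $\kappa_0\le0$, and the value $1/C$ is approached by $\kappa_0=0$ and $\kappa_1=b_n1_{\{n\le N\}}$. The same two cases show that every frictionless value is strictly smaller.*

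## 5 Conclusions

Under pointwise strict feasibility, the existence of dual solutions in an illiquid market reduces to subdifferentiability of a convex function on $\mathbb R^J$. When the natural constraints have nonempty interior, the semimartingale property of the dual prices follows from the duality, and so do the superhedging formula and, under the assumptions of Corollary 12, the existence of shadow prices.

We have not addressed the existence of optimal strategies. Under linear costs it requires a larger class than $\mathcal N$. Remark 7 covers such classes as far as dual attainment is concerned, but the local description in Section 4 has been proved only for absolutely continuous trading.

## References

[1] S. R. Aiyagari. Uninsured idiosyncratic risk and aggregate saving. *Quart. J. Econom.*, 109, 1994.

[2] G. Benedetti, L. Campi, J. Kallsen, and J. Muhle-Karbe. On the existence of shadow prices. *Finance Stoch.*, 17, 2013. arXiv:1111.6633.

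[3] J.-M. Bismut. Conjugate convex functions in optimal stochastic control. *J. Math. Anal. Appl.*, 44, 1973.

[4] W. Brannath and W. Schachermayer. A bipolar theorem for $L^0_+(\Omega,\mathcal F,P)$. In *Séminaire de Probabilités XXXIII*. Springer, 1999.

[5] J. Cvitanić and I. Karatzas. Convex duality in constrained portfolio optimization. *Ann. Appl. Probab.*, 2, 1992.

[6] J. Cvitanić, W. Schachermayer, and H. Wang. Utility maximization in incomplete markets with random endowment. *Finance Stoch.*, 5, 2001.

[7] C. Czichowsky, J. Muhle-Karbe, and W. Schachermayer. Transaction costs, shadow prices, and duality in discrete time. *SIAM J. Financial Math.*, 5, 2014.

[8] C. Czichowsky and W. Schachermayer. Duality theory for portfolio optimisation under transaction costs. *Ann. Appl. Probab.*, 26, 2016.

[9] C. Czichowsky and W. Schachermayer. Portfolio optimisation beyond semimartingales: shadow prices and fractional Brownian motion. *Ann. Appl. Probab.*, 27, 2017.

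[10] Y. Dolinsky. Duality theory for exponential utility-based hedging in the Almgren–Chriss model. *J. Appl. Probab.*, 61, 2024.

[11] L. Gu, Y. Lin, and J. Yang. On the existence of shadow prices for optimal investment with random endowment. arXiv:1602.01109, 2016.

[12] P. Guasoni and M. Rásonyi. Hedging, arbitrage and optimality with superlinear frictions. *Ann. Appl. Probab.*, 25, 2015.

[13] J. Hugonnier and D. Kramkov. Optimal investment with random endowments in incomplete markets. *Ann. Appl. Probab.*, 14, 2004.

[14] I. Karatzas and G. Žitković. Optimal consumption from investment and random endowment in incomplete semimartingale markets. *Ann. Probab.*, 31, 2003.

[15] D. Kramkov and W. Schachermayer. The asymptotic elasticity of utility functions and optimal investment in incomplete markets. *Ann. Appl. Probab.*, 9, 1999.

[16] C. Kühn and A. Molitor. Semimartingale price systems in models with transaction costs beyond efficient friction. *Finance Stoch.*, 26, 2022.

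[17] Y. Lin and J. Yang. Utility maximization problem with random endowment and transaction costs: when wealth may become negative. arXiv:1604.08224, 2016.

[18] M. Loewenstein. On optimal portfolio trading strategies for an investor facing transactions costs in a continuous trading market. *J. Math. Econom.*, 33, 2000.

[19] O. Mostovyi and M. Sîrbu. Optimal investment and consumption with labor income in incomplete markets. *Ann. Appl. Probab.*, 30, 2020.

[20] T. Pennanen. Convex duality in optimal investment under illiquidity. *Math. Program.*, 148, 2014. Numbering refers to the preprint of August 2013.

[21] T. Pennanen and A.-P. Perkkiö. Convex duality in optimal investment and contingent claim valuation in illiquid markets. *Finance Stoch.*, 22, 2018.

[22] T. Pennanen and A.-P. Perkkiö. Dual solutions in convex stochastic optimization. arXiv:2205.15825, 2022.

[23] R. T. Rockafellar. State constraints in convex control problems of Bolza. *SIAM J. Control*, 10, 1972.

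[24] R. T. Rockafellar. *Conjugate duality and optimization*. SIAM, 1974.

[25] R. T. Rockafellar and R. J.-B. Wets. Stochastic convex programming: relatively complete recourse and induced feasibility. *SIAM J. Control Optim.*, 14, 1976.

[26] R. T. Rockafellar and R. J.-B. Wets. *Variational analysis*. Springer, 1998.

[27] J.-A. Yan. Caractérisation d'une classe d'ensembles convexes de $L^1$ ou $H^1$. In *Séminaire de Probabilités XIV*. Springer, 1980.

[28] K. Yosida and E. Hewitt. Finitely additive measures. *Trans. Amer. Math. Soc.*, 72, 1952.
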